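\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\title{Short proofs for the Haar-Weave-Metropolis kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Weave transform of Kamatani and Song alternates rotations with reflections of the velocity. Their limit theorem states that, as the step size $h$ tends to zero, the position and the tangential velocity follow a differential equation on a level set of the potential, with an error of order $h$. In this paper we prove the theorem without expanding the transform in $h$. Along the arcs that join the iterates, the limit equation holds exactly, up to a multiple of the normal velocity. This term changes sign at every reflection, and one integration by parts removes it. We also obtain their other theorem, a necessary condition for uniform ergodicity of Metropolis kernels, in a few lines from Markov's inequality. Both theorems are proved under weaker assumptions than the original ones.
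\end{abstract}

{\small\textbf{\textit{Keywords---}} Markov chain Monte Carlo, Weave transform, averaging, uniform ergodicity}

\section{Introduction}

A Metropolis kernel is efficient when it can propose distant points that are likely to be accepted. One way to find such points is to travel along a level set of the target density. The Hug kernel of \citet{LS} does this by alternating straight motion with reflections of the velocity. \citet{KS} replaced the straight motion with a rotation. The resulting Weave transform preserves every centred isotropic normal distribution. It can therefore be combined with a scale mixture of these distributions under the Haar measure, which gives the Haar-Weave-Metropolis kernel.

Two theorems in \citet{KS} support this construction. Their Theorem 1, which extends a result of \citet{MT} on the independence sampler, says that uniform ergodicity fails if the target has an unbounded density with respect to the reference measure. It is proved there through a minorisation condition, an analysis of atoms and two truncations. Their Theorem 2, which is our main concern, identifies the limit of the iterated Weave transform. Its proof uses a one-step estimate for the potential, a one-step expansion of the projected transform, an identity that turns the coefficient of this expansion into a function of the projected state, and an invariance property of the limit equation. Gr\"onwall's lemma then gives the result.

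The closest later work that we know of is \citet{AS}, who found the differential equation behind the Hug transform. They attach a factor $(-1)^k$ to the normal velocity of a solution, substitute the result into the scheme and study the truncation errors. In this way they obtain second-order convergence at the grid times, for smooth constraints of any codimension.

Both of these analyses treat the transform as a numerical scheme and compute its local error. We work instead with the continuous path that the transform traces out, and differentiate its projection once. The outcome is an identity $Y'=F(Y)+s\,G(Y)$, in which $F$ is the limit vector field and $s$ is the normal velocity. There is no remainder. Since $s$ changes sign at equally spaced times, its integral against any smooth function of $Y$ is of order $h$. This single estimate both keeps the path near the level set and disposes of the term $s\,G(Y)$. Existence of the limit process on the whole time interval, and its invariance properties, come out as consequences.

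The tools are familiar. The cancellation of the alternating normal velocity is the guiding idea in \citet{KS} and in \citet{AS}. Integrating by parts against the small primitive of an oscillating function is a classical device of averaging theory \citep[see, e.g.,][]{SVM}. For uniform ergodicity we use the reciprocal of the target density as a test function. Negative powers of the density are standard drift functions, and it is well known that a Metropolis step increases their expectation by at most a bounded factor \citep{RT,JH,K}. Growth bounds of this kind have been used to bound convergence rates from below, for example by \citet{H}.

Section \ref{sec:ergodicity} treats uniform ergodicity and is independent of the rest. Section \ref{sec:weave} defines the Weave transform and derives the exact equation for its path. The limit theorem is proved in Section \ref{sec:limit}, and Section \ref{sec:discussion} compares the argument with the earlier ones.

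\subsection{Notation}

We use $|\cdot|$ for the Euclidean norm, $I$ for the identity matrix and $B_r$ for the closed ball of radius $r$ about the origin of $\mathbb{R}^d$. A prime denotes a time derivative, and $\lfloor t\rfloor$ is the integer part of $t$. For a Markov kernel $\mathsf{P}$ and a measurable function $\psi\ge 0$, let $\mathsf{P}\psi(x)=\int\mathsf{P}(x,\dif y)\psi(y)$. We set $1/0=\infty$ and $0\cdot\infty=0$.

\section{Reference measure and uniform ergodicity}
\label{sec:ergodicity}

Fix a $\sigma$-finite reference measure $\mu$ on a measurable space $(E,\mathcal{E})$, and a probability density $\pi:E\rightarrow[0,\infty)$ with respect to $\mu$.

\begin{definition}[Metropolis kernel]
Let $a(x,y)=\min\{1,\pi(y)/\pi(x)\}$ if $\pi(x)>0$, and $a(x,y)=1$ otherwise. The Metropolis kernel with proposal kernel $\mathsf{Q}$ is
$$
\mathsf{P}(x,\dif y)=\mathsf{Q}(x,\dif y)a(x,y)+\delta_x(\dif y)\int_E\mathsf{Q}(x,\dif u)(1-a(x,u)).
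$$
\end{definition}

We say that $\mathsf{P}$ is uniformly ergodic if $\mathsf{P}^m(x,A)\rightarrow\nu(A)$ as $m\rightarrow\infty$, uniformly in $x\in E$ and $A\in\mathcal{E}$, for some probability measure $\nu$. The next statement contains Theorem 1 of \citet{KS}. There it is assumed in addition that $\mathcal{E}$ is countably generated, that $\mu$ has no atoms, and that $\mathsf{Q}$ is $\mu$-reversible and has a density with respect to $\mu$.

\begin{theorem}\label{thm:ergodicity}
Let $\mathsf{Q}$ be any Markov kernel. If $\mathsf{P}$ is uniformly ergodic, then $\pi$ is bounded. In particular, uniform ergodicity fails when the $\mu$-essential supremum of $\pi$ is infinite.
\end{theorem}

\begin{proof}
Let $\psi=1/\pi$. Since $a(x,y)\psi(y)\le\psi(x)$, each of the two terms of $\mathsf{P}\psi(x)$ is at most $\psi(x)$. Thus $\mathsf{P}\psi\le2\psi$, and Markov's inequality gives
$$
\mathsf{P}^m(x,\{\pi\le c\})\le c~\mathsf{P}^m\psi(x)\le\frac{2^mc}{\pi(x)}\qquad(c>0,\ m\in\mathbb{N}).
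$$
Choose $c$ with $\nu(\{\pi\le c\})>1/2$. By uniform ergodicity, there is an $m$ for which the left-hand side is at least $1/2$ for every $x$. Hence $\pi\le2^{m+1}c$.
\end{proof}

\section{Weave transform and its continuous path}
\label{sec:weave}

\subsection{Weave transform}

Let $U:\mathbb{R}^d\rightarrow\mathbb{R}$, and assume from now on that $\xi=\nabla U$ is twice continuously differentiable. Outside the closed set $\mathcal{N}=\{x:\xi(x)=0\}$, define
$$
n(x)=\frac{\xi(x)}{|\xi(x)|},\qquad
J(x)=\left(\partial_{x_j}n_i(x)\right)_{i,j},\qquad
P(x)=I-n(x)n(x)^{\top}.
$$
Differentiating $|n|^2=1$ shows that $n^{\top}J=0$. Let $R(x)=I-2n(x)n(x)^{\top}$ for $x\notin\mathcal{N}$, and $R(x)=-I$ for $x\in\mathcal{N}$.

\begin{definition}[Weave transform]
For $h>0$, the Weave transform on $\mathbb{R}^d\times\mathbb{R}^d$ is $\phi_h=\Phi_{\mathrm{circle}}\circ\Phi_{\mathrm{bounce}}\circ\Phi_{\mathrm{circle}}$, where
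$$
\Phi_{\mathrm{circle}}(x,v)=(x\cos h+v\sin h,\ -x\sin h+v\cos h),\qquad
\Phi_{\mathrm{bounce}}(x,v)=(x,R(x)v).
$$
\end{definition}

Fix an initial state $z=(x,v)$ and put $r=|z|$. The limit theorem concerns the step process $z^h(t)=(\phi_h)^{\lfloor t/h\rfloor}(z)$, seen through the projection $\mathbf{p}(x,v)=(x,P(x)v)$. On $\Omega=\mathcal{N}^c\times\mathbb{R}^d$ we define two continuously differentiable vector fields
\begin{equation}\label{eq:fields}
\begin{split}
F(x,w)&=2\begin{pmatrix}w\\-Px-(w^{\top}Jw)\,n-(r^2-|x|^2-|w|^2)\,Jn\end{pmatrix},\\
G(x,w)&=2\begin{pmatrix}n\\-Jw-(w^{\top}Jn)\,n\end{pmatrix},
\end{split}
\end{equation}
where $n$, $J$ and $P$ are evaluated at $x$. The field $F$ is the limit field $\mathbf{a}+(0,\mathbf{b})^{\top}$ of \citet{KS}, who write $\overline{\xi}$ for $n$ and $\partial\overline{\xi}[u,w]$ for $u^{\top}Jw$.

\subsection{An exact equation for the path}

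Call $t_k=(k+1/2)h$, $k=0,1,\ldots$, the bounce times. Let $(X(t),V(t))$ start from $z$ and solve
$$
X'=2V,\qquad V'=-2X,
$$
except that $V$ is replaced by $R(X)V$ at each bounce time. The flow of this equation over time $h/2$ is $\Phi_{\mathrm{circle}}$, and both the flow and the bounce preserve the norm. Therefore $X$ is continuous, and
\begin{equation}\label{eq:path}
(X(kh),V(kh))=(\phi_h)^k(z),\qquad|X(t)|^2+|V(t)|^2=r^2.
\end{equation}
Whenever $X\notin\mathcal{N}$, we split the velocity by setting
$$
s=n(X)^{\top}V,\qquad W=V-s\,n(X),\qquad Y=(X,W)=\mathbf{p}(X,V).
$$

\begin{proposition}\label{prop:exact}
As long as $X\notin\mathcal{N}$, a bounce leaves $Y$ unchanged and replaces $s$ by $-s$. Between bounces,
\begin{equation}\label{eq:exact}
s'=2V^{\top}JV-2n^{\top}X,\qquad U(X)'=2s\,|\xi(X)|,\qquad Y'=F(Y)+s\,G(Y).
\end{equation}
\end{proposition}

\begin{proof}
A bounce sends $V=W+sn$ to $W-sn$, which is the first claim. The first two equations are the chain rule. For the third, we have $X'=2W+2sn$ and
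$$
W'=V'-s'n-sJX'=-2PX-2(V^{\top}JV)\,n-2sJV.
$$
Insert $V=W+sn$. Since $n^{\top}J=0$,
$$
V^{\top}JV=W^{\top}JW+s\,W^{\top}Jn,\qquad sJV=sJW+s^2Jn.
$$
Finally, $s^2=r^2-|X|^2-|W|^2$ by (\ref{eq:path}). These are exactly the terms of $F(Y)+s\,G(Y)$ in (\ref{eq:fields}).
\end{proof}

\section{Limit of the Weave path}
\label{sec:limit}

The terms of (\ref{eq:exact}) that carry the factor $s$ are handled by the following elementary bound.

\begin{lemma}\label{lem:cancel}
Let $f:[0,\tau]\rightarrow\mathbb{R}^m$ be continuously differentiable away from the bounce times, with $|f|\le A$ and $|f'|\le A$. Suppose that $f(t_k+)=-f(t_k-)$ whenever $t_k<\tau$. Then
$$
\left|\int_0^tf(u)\,\dif u\right|\le\frac{A(1+t)}{2}~h\qquad(0\le t\le\tau).
$$
\end{lemma}

\begin{proof}
The square wave $\sigma(u)=(-1)^{\lfloor u/h+1/2\rfloor}$ changes sign exactly at the bounce times, and its primitive $S(t)=\int_0^t\sigma(u)\dif u$ satisfies $|S|\le h/2$. The product $\sigma f$ has no jumps in $(0,\tau)$, and $f=S'\cdot\sigma f$. Integration by parts gives, for $t>0$,
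$$
\int_0^tf(u)\,\dif u=S(t)\,(\sigma f)(t-)-\int_0^tS(u)\sigma(u)f'(u)\,\dif u,
$$
and the bound follows.
\end{proof}

Let $\alpha\in\mathbb{R}$ be such that the level set $\mathcal{M}_\alpha=\{x:U(x)=\alpha\}$ is nonempty and does not meet $\mathcal{N}$. The continuous function $|U-\alpha|$ is positive on the compact set $\mathcal{N}\cap B_r$. Hence we can fix $\epsilon>0$ such that
\begin{equation}\label{eq:K}
K=\{x\in B_r:|U(x)-\alpha|\le\epsilon\}\subset\mathcal{N}^c.
\end{equation}
The next statement contains Theorem 2 of \citet{KS}. There it is assumed that $\xi$ is three times differentiable and that $U$ tends to infinity at infinity. Any $\epsilon$ that is admissible there satisfies (\ref{eq:K}).

\begin{theorem}\label{thm:limit}
Let $\xi=\nabla U$ be twice continuously differentiable, let $\alpha$, $r$ and $\epsilon$ be as above, and let $T>0$. There are constants $H,C>0$, depending only on $U,\epsilon,\alpha,r$ and $T$, with the following property. For every $z=(x,v)$ with $x\in\mathcal{M}_\alpha$ and $|z|=r$, the equation
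\begin{equation}\label{eq:limit}
\zeta'=F(\zeta),\qquad\zeta(0)=\mathbf{p}(z)
\end{equation}
has a unique solution on $[0,T]$. For $0<h<H$, the projection $\mathbf{p}(z^h(t))$ is defined on $[0,T]$, and
$$
\sup_{0\le t\le T}|\mathbf{p}(z^h(t))-\zeta(t)|\le Ch.
$$
\end{theorem}

\begin{proof}
All constants below are positive and depend only on $U,\epsilon,\alpha,r$ and $T$. Let $\tau$ be the largest $t\le T$ such that $X$ stays in $K$ during $[0,t]$. Up to time $\tau$, the process $Y$ lies in the compact set $D=K\times B_r\subset\Omega$. So $|s|$, $|s'|$ and $|Y'|$ are bounded there by a constant $C_0$, by (\ref{eq:path}) and (\ref{eq:exact}). If $g$ is continuously differentiable on $\Omega$, then $s\,g(Y)$ and its derivative are bounded as well, and $s\,g(Y)$ changes sign at each bounce by Proposition \ref{prop:exact}. We apply Lemma \ref{lem:cancel} to $s\,g(Y)$ with $g=2|\xi|$ and with $g=G$. In view of (\ref{eq:exact}), this gives
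\begin{equation}\label{eq:two}
|U(X(t))-\alpha|\le C_1h,\qquad
\left|Y(t)-\mathbf{p}(z)-\int_0^tF(Y(u))\,\dif u\right|\le C_1h\qquad(0\le t\le\tau).
\end{equation}
Let $h<H=\epsilon/C_1$. Then $|U(X(\tau))-\alpha|<\epsilon$. Since $X$ is continuous and never leaves $B_r$, this forces $\tau=T$.

Multiply $F$ by a smooth function that has compact support in $\Omega$ and equals $1$ on $D$. The result is a vector field $\widetilde{F}$ on $\mathbb{R}^{2d}$ that agrees with $F$ on $D$ and has a global Lipschitz constant $\Lambda$. Let $\zeta$ be the global solution of $\zeta'=\widetilde{F}(\zeta)$ with $\zeta(0)=\mathbf{p}(z)$. By (\ref{eq:two}),
$$
|Y(t)-\zeta(t)|\le C_1h+\Lambda\int_0^t|Y(u)-\zeta(u)|\,\dif u,
$$
and Gr\"onwall's lemma yields
\begin{equation}\label{eq:gronwall}
\sup_{0\le t\le T}|Y(t)-\zeta(t)|\le C_1e^{\Lambda T}h.
\end{equation}
Now $\zeta$ does not depend on $h$, and $Y$ takes values in the closed set $D$. Letting $h\rightarrow0$ shows that $\zeta$ stays in $D$ during $[0,T]$, and so it solves (\ref{eq:limit}). The solution is unique because $F$ is locally Lipschitz. Finally, $\mathbf{p}(z^h(t))=Y(h\lfloor t/h\rfloor)$ lies within $C_0h$ of $Y(t)$. The theorem follows with $C=C_0+C_1e^{\Lambda T}$.
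\end{proof}

\begin{remark}
The geometric properties of $\zeta(t)=(x(t),w(t))$ require no further calculation. We have $|U(X)-\alpha|\le C_1h$, $n(X)^{\top}W=0$ and $|Y|\le r$. Passing to the limit by (\ref{eq:gronwall}) gives
$$
x(t)\in\mathcal{M}_\alpha,\qquad n(x(t))^{\top}w(t)=0,\qquad|\zeta(t)|\le r.
$$
\end{remark}

\section{Discussion}
\label{sec:discussion}

Beyond calculus, the proof of Theorem \ref{thm:limit} uses only existence and uniqueness for Lipschitz differential equations and Gr\"onwall's lemma. The original proof needs these too. Its two one-step estimates \citep[Lemma 5.1 and Proposition 5.1]{KS} are replaced by the single integration by parts in Lemma \ref{lem:cancel}. The limit field does not have to be recovered from an expansion, since it is the part of $Y'$ that is even in $s$. The separate proof that the limit equation preserves the level set \citep[Remark 5.1]{KS} and the continuation of its local solutions are not needed.

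The order $h$ in Theorem \ref{thm:limit} is the best possible unless $\zeta$ is constant, because $z^h$ is constant on intervals of length $h$. The error at the grid times alone is a finer question. For the Hug transform it is of order $h^2$ by Theorem 6 of \citet{AS}. That refinement is not part of the theorem of \citet{KS}, and we have not pursued it.

Theorem \ref{thm:ergodicity} places no condition on the proposal kernel. It therefore applies directly to proposals built from deterministic transforms, including those of the Weave-Metropolis and Haar-Weave-Metropolis kernels, without a check that they have a density.

\begin{thebibliography}{99}

\bibitem[Andrieu and Sanz-Serna, 2025]{AS}
Andrieu, C. and Sanz-Serna, J.~M. (2025).
On the unconventional Hug integrator.
arXiv:2502.10199.

\bibitem[Hairer, 2009]{H}
Hairer, M. (2009).
How hot can a heat bath get?
\emph{Communications in Mathematical Physics}, 292:131--177.

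\bibitem[Jarner and Hansen, 2000]{JH}
Jarner, S.~F. and Hansen, E. (2000).
Geometric ergodicity of Metropolis algorithms.
\emph{Stochastic Processes and their Applications}, 85:341--361.

\bibitem[Kamatani, 2017]{K}
Kamatani, K. (2017).
Ergodicity of Markov chain Monte Carlo with reversible proposal.
\emph{Journal of Applied Probability}, 54:638--654.

\bibitem[Kamatani and Song, 2021]{KS}
Kamatani, K. and Song, X. (2021).
Haar-Weave-Metropolis kernel.
arXiv:2111.06148.

\bibitem[Ludkin and Sherlock, 2019]{LS}
Ludkin, M. and Sherlock, C. (2019).
Hug and Hop: a discrete-time, non-reversible Markov chain Monte-Carlo algorithm.
arXiv:1907.13570.

\bibitem[Mengersen and Tweedie, 1996]{MT}
Mengersen, K.~L. and Tweedie, R.~L. (1996).
Rates of convergence of the Hastings and Metropolis algorithms.
\emph{The Annals of Statistics}, 24:101--121.

\bibitem[Roberts and Tweedie, 1996]{RT}
Roberts, G.~O. and Tweedie, R.~L. (1996).
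Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms.
\emph{Biometrika}, 83:95--110.

\bibitem[Sanders et~al., 2007]{SVM}
Sanders, J.~A., Verhulst, F., and Murdock, J. (2007).
\emph{Averaging Methods in Nonlinear Dynamical Systems}.
Springer, New York, second edition.

\end{thebibliography}

\end{document}
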